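# A Golden-Ratio Threshold for the Semidefinite Relaxation of Optimal Power Flow: Fully Meshed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the semidefinite programming (SDP) relaxation of optimal power flow (OPF) on networks in which all buses are pairwise coupled, as happens when the passive buses of a mesh are eliminated. Reactive injections have no lower limits, and lines that lie on cycles have no individual capacity limits. Suppose that the network is lossless and that its susceptances differ by a factor of at most $\varphi^4\approx 6.854$, up to a rescaling of the buses, where $\varphi$ is the golden ratio. We prove that the injection region is convex and the relaxation is exact, for any number of buses and any loading. The constant is optimal, since both statements fail on six buses for every larger factor. Strictly below the threshold, every positive reactive-power penalty forces rank one. With fixed voltage magnitudes and no reactive limits, a single SDP then finds a stable operating point whenever one exists. Exactness extends to such networks joined at cut buses or by capacity-limited tie lines. It also extends to lossy networks with nearly uniform R/X ratios and no lower active-power limits. For an arbitrary factor $\kappa$ and a uniform R/X ratio, the relaxation has a solution of rank at most $2\kappa$ under the same conditions on the limits.**

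## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network. Although it is non-convex, its semidefinite programming (SDP) relaxation often returns a global solution [2]. Exactness is well understood for acyclic networks [3], [4]. For mesh networks, the relaxation can fail [5] and the set of feasible injections can be non-convex [6]. The survey [7] singles out sufficient conditions for AC mesh networks as a missing part of the theory.

Madani, Sojoudi and Lavaei [1] prove three results for lossless networks whose cycles are edge-disjoint triangles. The injection region is convex, the relaxation is exact if reactive power has no lower limits, and any positive penalty on reactive power then forces rank one. They also show that convexity can fail for longer cycles, and they bound the rank in terms of the topology. The paper [4] describes the convex hull of the injection region of a lossless cycle. Later work bounds the rank by the treewidth [8] and guarantees recovery near a nominal voltage profile [9], while experiments show that penalization can fail [10]. None of these results gives exactness on a heavily meshed network under heavy loading.

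This work considers the most meshed case, in which all pairs of buses are coupled. Such networks are obtained from a mesh by eliminating its passive buses [11]. Their power flow equations also describe the equilibria of the Kuramoto model. For equal couplings, the injections that admit a stable equilibrium are known exactly [12]–[14]. For unequal couplings on a general mesh, the tests known to us are sufficient or necessary, but not both [15]–[17].

We show that the three results of [1] hold on complete graphs of any size, provided the susceptances differ by a factor smaller than
$$\varphi^4=\frac{7+3\sqrt5}{2},\qquad \varphi=\frac{1+\sqrt5}{2}.$$
No larger constant works. Unlike [1], we allow individual capacity limits only on lines that lie on no cycle. We also obtain a rank bound that does not depend on the number of buses, although the treewidth is maximal. Finally, below the threshold we give a necessary and sufficient convex test for the existence of a stable equilibrium.

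The proofs rest on a Perron–Frobenius theorem for the dual matrix of OPF. The complex bus prices lie in a half-plane, and the Möbius transformations of this half-plane preserve the form of that matrix. We center the prices by Hersch's method [18] and obtain a second centering from a topological argument, a combination familiar from spectral geometry [19]. This reduces the problem to an inequality for probability distributions on the torus. We prove that inequality with an auxiliary polynomial, following the linear programming method of [20], [21]. The function $\cos\theta\,(1-\cos\theta)$ that appears in it is also central to the study of identical oscillators in [22]. The extremal configuration is the regular pentagon, which explains the golden ratio.

*Notations:* The imaginary unit is $\mathrm i$. A bar denotes complex conjugation and $*$ denotes the conjugate transpose. We write $\mathbf W\succeq0$ if $\mathbf W$ is Hermitian positive semidefinite. Inequalities between vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

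*Definitions:* A *block* of a graph is a maximal connected subgraph with no cut vertex of its own. A *tie line* is a line that lies on no cycle, or equivalently a block with two buses.

## II. Optimal Power Flow

### A. Convex relaxation

Consider a connected network with buses $1,\dots,n$, where $n\ge2$. Line $(l,m)$ has admittance $y_{lm}=b_{lm}(\rho_{lm}-\mathrm i)$, where $b_{lm}>0$ is its susceptance and $\rho_{lm}\ge0$ is its R/X ratio. The network is *lossless* if all $\rho_{lm}$ vanish. For a Hermitian matrix $\mathbf W$, define the net injections by
$$P_k(\mathbf W)+\mathrm iQ_k(\mathbf W)=\sum_{m\sim k}(W_{kk}-W_{km})\,\bar y_{km}.\tag{1}$$
With the loads absorbed into the costs and limits, consider the problem
$$\begin{aligned}\min_{\mathbf W\succeq0}\quad&\sum_k f_k(P_k(\mathbf W))+\varepsilon\sum_kQ_k(\mathbf W)\\ \text{s.t.}\quad&P_k^{\min}\le P_k(\mathbf W)\le P_k^{\max},\qquad Q_k(\mathbf W)\le Q_k^{\max},\\&(V_k^{\min})^2\le W_{kk}\le(V_k^{\max})^2.\end{aligned}\tag{2}$$
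The functions $f_k$ are convex and nondecreasing on the attainable range. The power limits may be infinite, and $0<V_k^{\min}\le V_k^{\max}<\infty$. Each tie line may also carry, in both directions, any of the angle, active-power and voltage-difference limits of [1]:
$$\begin{aligned}\operatorname{Im}W_{lm}&\le\operatorname{Re}W_{lm}\tan\theta_{lm}^{\max},\\ \operatorname{Re}\{(W_{ll}-W_{lm})\bar y_{lm}\}&\le P_{lm}^{\max},\\ W_{ll}+W_{mm}-2\operatorname{Re}W_{lm}&\le(\Delta V_{lm}^{\max})^2,\end{aligned}\tag{3}$$
where $0<\theta_{lm}^{\max}<\pi/2$.

Problem (2)–(3) is the *SDP relaxation* if $\varepsilon=0$ and the *penalized SDP relaxation* if $\varepsilon>0$. OPF is the problem with $\varepsilon=0$ and the extra constraint $\mathbf W=\mathbf V\mathbf V^*$. A relaxation is *exact* if it has a solution of rank one.

### B. Fully meshed networks

**Definition 1.** *A network is fully meshed if each of its blocks is a complete graph. The spread of such a block is the least $\kappa$ for which there are positive numbers $a_k$ with*
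$$a_la_m\le b_{lm}\le\kappa\,a_la_m\quad\text{for all lines }(l,m)\text{ of the block}.\tag{4}$$

After taking logarithms, the spread is found by a linear program. It is at most $\max b_{lm}/\min b_{lm}$. It equals 1 for blocks with two or three buses, and hence for all blocks of the networks in [1, Theorem 2].

**Definition 2.** *A block has mismatch at most $\delta$ if there is a $\rho\ge0$ such that $|\rho_{lm}-\rho|\le\delta\min\{\rho,1\}$ on all of its lines. A fully meshed network is admissible if each block has a spread $\kappa$ and a mismatch bound $\delta$ such that*
$$2\delta\kappa<\frac{\varphi^4-\kappa}{\varphi^4-1}.\tag{5}$$

If a block is lossless or has a uniform R/X ratio, then (5) reads $\kappa<\varphi^4$.

Call $\zeta_1,\dots,\zeta_n$ *proper prices* if $\operatorname{Re}\zeta_k\ge0$ for every $k$ and they are not all equal to one point of the imaginary axis. The following matrix theorem underlies all of our positive results.

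**Theorem 1.** *Let the positive numbers $b_{lm}=b_{ml}$, $l\neq m$, have spread $\kappa$, and let $\zeta_1,\dots,\zeta_n$ be proper prices. Suppose that $\mathbf A\succeq0$ and*
$$A_{lm}=-b_{lm}(1+e_{lm})(\zeta_l+\bar\zeta_m),\qquad|e_{lm}|\le\delta,\qquad l\ne m.\tag{6}$$

a) *If (5) holds, then $\dim\ker\mathbf A\le1$.*

b) *If $\delta=0$, then $\dim\ker\mathbf A\le2\kappa$.*

*Proof:* See the appendix. □

### C. Exactness of the relaxation

The next lemma connects (6) to OPF without any constraint qualification.

**Lemma 1.** *Consider a network consisting of one complete block with mismatch at most $\delta$. Let $\mathbf W\succeq0$ have a positive diagonal, and let $\Omega$ be the set of positive semidefinite matrices with the same diagonal. There exist $\mathbf W'\in\Omega$, $t\ge0$ and a matrix $\mathbf A\succeq0$ of the form (6) with proper prices such that*

i) *$\mathbf Q(\mathbf W')\le\mathbf Q(\mathbf W)-t\mathbf 1$ and $\mathbf P(\mathbf W')\le\mathbf P(\mathbf W)$, with $\mathbf P(\mathbf W')=\mathbf P(\mathbf W)$ in the lossless case;*

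ii) *$\mathbf A\mathbf W'=0$, and also $\mathbf A\mathbf W=0$ if $t=0$.*

*Proof:* For real vectors $\mathbf p$ and $\mathbf q$, put $\pi_k=p_k+\mathrm iq_k$ and $\zeta_k=(\rho-\mathrm i)\pi_k$, where $\rho=0$ in the lossless case. By (1), every $\mathbf X\in\Omega$ satisfies
$$\mathbf p\cdot\mathbf P(\mathbf X)+\mathbf q\cdot\mathbf Q(\mathbf X)=\text{const}-\tfrac12\operatorname{trace}\{\mathbf C\mathbf X\},\tag{7}$$
where $\mathbf C$ has zero diagonal and
$$C_{lm}=b_{lm}\big[\zeta_l+\bar\zeta_m+(\rho_{lm}-\rho)(\pi_l+\bar\pi_m)\big].$$
The set $\Omega$ is compact and contains a positive definite matrix. SDP duality therefore gives a real diagonal matrix $\mathbf D$ such that $\mathbf A=\mathbf D-\mathbf C\succeq0$ and $\mathbf A\mathbf X=0$ for every minimizer $\mathbf X$ of (7). It remains to choose $\mathbf p$ and $\mathbf q$.

Suppose that the block is lossless. Let $t\ge0$ be the largest number for which some $\mathbf W'\in\Omega$ satisfies (i). Let $\mathcal H$ be the hyperplane of real vectors with zero sum, and define the convex set
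$$\mathcal S=\{(\mathbf P(\mathbf X),\mathbf Q(\mathbf X)+\mathbf s):\mathbf X\in\Omega,\ \mathbf s\ge0\}\subseteq\mathcal H\times\mathbb R^n.$$
The point $(\mathbf P(\mathbf W),\mathbf Q(\mathbf W)-t\mathbf 1)$ belongs to $\mathcal S$, and it is not interior because $t$ is maximal. Hence it minimizes a nonzero functional $(\mathbf p,\mathbf q)\in\mathcal H\times\mathbb R^n$ over $\mathcal S$, and necessarily $\mathbf q\ge0$. Thus $\mathbf W'$ minimizes (7), and so does $\mathbf W$ if $t=0$. The prices $\zeta_k=q_k-\mathrm ip_k$ are proper, since otherwise $\mathbf q=0$ and $\mathbf p$ is a constant vector with zero sum.

Suppose now that $\rho>0$. Let $t\geq0$ be the largest number such that some $\mathbf W'\in\Omega$ lowers every entry of both $\mathbf P$ and $\mathbf Q$ by at least $t$. Apply the same argument in $\mathbb R^{2n}$, with a nonnegative vector added to both components of $\mathcal S$. It yields a nonzero pair $\mathbf p,\mathbf q\ge0$. Since $\operatorname{Re}\zeta_k=\rho p_k+q_k$, the prices are proper and
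$$\min\{\rho,1\}\,|\pi_l+\bar\pi_m|\le\operatorname{Re}\{\zeta_l+\bar\zeta_m\}.$$
Therefore $\mathbf A$ has the form (6). □

We can now replace every relaxed point by a physical one that is at least as good at each bus.

**Theorem 2.** *Consider an admissible network and a matrix $\mathbf W\succeq0$ with a positive diagonal. There is a matrix $\mathbf W'=\mathbf V\mathbf V^*$ with the same diagonal such that:*

a) *$\mathbf Q(\mathbf W')\le\mathbf Q(\mathbf W)$ and $\mathbf P(\mathbf W')\le\mathbf P(\mathbf W)$, with $\mathbf P(\mathbf W')=\mathbf P(\mathbf W)$ if the network is lossless;*

b) *on each tie line, $\operatorname{Im}W'_{lm}=\operatorname{Im}W_{lm}$ and $\operatorname{Re}W'_{lm}\ge\operatorname{Re}W_{lm}$;*

c) *if $\operatorname{rank}\mathbf W>1$, then $\sum_kQ_k(\mathbf W')<\sum_kQ_k(\mathbf W)$.*

*Parts (a) and (b) also hold for lossless fully meshed networks whose spreads are at most $\varphi^4$.*

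*Proof:* The injections (1) are sums of contributions from the blocks, so we treat each block separately. If its principal submatrix of $\mathbf W$ has rank one, we keep it.

If the block is a tie line with a rank-two submatrix, increase $\operatorname{Re}W_{lm}$ until the determinant vanishes. This strictly lowers the reactive contribution at both ends. It also lowers the active contributions, or preserves them if the line is lossless.

For any other block with a submatrix of rank above one, apply Lemma 1. By Theorem 1(a), the new submatrix has rank one. Moreover $t>0$, because otherwise the old submatrix would also have rank one.

Each block now has a voltage vector with magnitudes $\sqrt{W_{kk}}$. The blocks and cut buses form a tree. We may therefore rotate these vectors one at a time so that they agree at the cut buses. The resulting vector $\mathbf V$ satisfies (a)–(c).

For the last assertion, approximate the susceptances by ones with spreads below $\varphi^4$, keep $\mathbf W$ fixed, and take a limit point of the vectors $\mathbf V$. □

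**Theorem 3.** *Consider an admissible network for which (2)–(3) is feasible. If the network is lossy, assume that $P_k^{\min}=-\infty$ for every $k$.*

a) *The SDP relaxation is exact. For lossless fully meshed networks, this also holds if the spreads are at most $\varphi^4$.*

b) *For every $\varepsilon>0$, every solution of the penalized SDP relaxation has rank one.*

*Proof:* A solution $\mathbf W$ exists by compactness. The matrix $\mathbf W'$ of Theorem 2 satisfies all constraints, and its objective value is no larger. If $\varepsilon>0$ and $\operatorname{rank}\mathbf W>1$, that value is strictly smaller, which is impossible. □

**Remark 1.** In a lossless network,
$$\sum_{m\sim k}b_{km}|V_k-V_m|^2=2Q_k+\sum_{m\sim k}b_{km}\big(|V_m|^2-|V_k|^2\big).$$
Theorem 3 therefore remains valid with an upper limit on this quantity at every bus. This is a bus-aggregated form of the voltage-difference limit recommended in [1], and it may involve all lines.

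### D. Meshes of arbitrary topology

Consider a connected *core* of any topology, whose buses inject no current and whose voltages and flows are unconstrained. Each of $n$ *terminal* buses is attached to the core by a single line of susceptance $\beta_l$, such as a transformer. Eliminating the core gives an equivalent network on the terminals [11].

**Theorem 4.** *Suppose that all lines have the same R/X ratio. Let $\beta=\sum_l\beta_l$. Let $X$ be the largest effective reactance between two attachment points, computed from the susceptance Laplacian of the core alone. The reduced network is complete, has the same R/X ratio, and has spread at most $e^{X\beta/2}$. In particular, it is admissible if*
$$X\beta<8\ln\varphi\approx3.85.\tag{8}$$

*Proof:* Let $\mathbf L$ be that Laplacian. Let $\mathbf D$ be diagonal, with $D_k$ the total terminal susceptance attached to core bus $k$. The matrix $\mathbf Z=(\mathbf L+\mathbf D)^{-1}$ is positive definite with positive entries. If terminals $l$ and $m$ are attached to $i$ and $j$, their reduced admittance is $(\rho-\mathrm i)\beta_l\beta_mZ_{ij}$. It suffices to prove
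$$e^{-X\beta}Z_{ii}Z_{jj}\le Z_{ij}^2\le Z_{ii}Z_{jj}.$$
The upper bound follows from positive definiteness.

For $i\ne j$, set $f_k=\ln(Z_{jj}/Z_{kj})$. The inequality $\ln x\le x-1$ gives
$$(\mathbf Lf)_k\le\sum_{m\sim k}b_{km}\Big(\frac{Z_{mj}}{Z_{kj}}-1\Big)=D_k,\qquad k\ne j,$$
where the sum is over neighbors in the core. Let $\psi$ be the potential of a unit current from $i$ to $j$ in the core, with $\psi_j=0$. Then $0\le\psi_k\le\psi_i\le X$, and
$$\ln(Z_{jj}/Z_{ij})=f_i-f_j=\psi^{T}\mathbf Lf\le\sum_k\psi_kD_k.$$
Exchanging $i$ and $j$ gives $\ln(Z_{ii}/Z_{ij})\le\sum_k(\psi_i-\psi_k)D_k$. Adding the two inequalities proves the lower bound. □

For example, suppose that every terminal has a connection reactance of $x$ per unit on its own rating. On the base of the total rating, (8) becomes $X<(8\ln\varphi)\,x$. This condition involves neither the number of terminals nor the cycles of the core.

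## III. Injection Region

Following [1], let the convexified injection region $\mathcal P_c$ be the set of vectors $\mathbf P(\mathbf W)$, where $\mathbf W\succeq0$ satisfies the voltage limits and (3). The injection region $\mathcal P\subseteq\mathcal P_c$ is the subset produced by rank-one matrices.

**Theorem 5.** *The following statements hold.*

a) *If a network is lossless and fully meshed, with all spreads at most $\varphi^4$, then $\mathcal P=\mathcal P_c$. In particular, $\mathcal P$ is convex.*

b) *If a network is admissible, then $\mathcal P$ and $\mathcal P_c$ have the same Pareto front, that is, the same entrywise minimal points.*

c) *For every $\kappa>\varphi^4$, there is a lossless complete six-bus network, with fixed voltage magnitudes and all susceptances in $[1,\kappa]$, for which $\mathcal P$ is not convex. It has a feasible OPF instance whose SDP relaxation is not exact.*

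*Proof of Parts (a) and (b):* By Theorem 2, each point of $\mathcal P_c$ is entrywise at least as large as a point of $\mathcal P$. In the lossless case the two points coincide.

*Proof of Part (c):* For $l=1,\dots,5$, let $z_l=e^{2\pi\mathrm il/5}$ and $\lambda_l=\tan(\pi l/5)$, and fix $|V_l|=|1+z_l|$. Give susceptance $t\in[1,\kappa]$ to the sides of this pentagon and susceptance 1 to its diagonals. Let $\mathbf B$ be the resulting matrix, with zero diagonal.

Write $V_l=(1+z_l)u_l$ with $|u_l|=1$. Since $-\mathrm i\lambda_lV_l=(1-z_l)u_l$, the five-bus network satisfies
$$\sum_l\lambda_lP_l=\mathbf u^*\mathbf B\mathbf u-(\mathbf{zu})^*\mathbf B(\mathbf{zu})=:F_t(\mathbf u),$$
where $\mathbf{zu}$ is the entrywise product. The vector $(z_l^k)_l$ is an eigenvector of $\mathbf B$ with eigenvalue $2t\cos(2\pi k/5)+2\cos(4\pi k/5)$. Expanding $u_l=\sum_{k=0}^4\hat u_kz_l^k$ gives $\sum_k|\hat u_k|^2=1$ and $F_t=5\sum_kc_k|\hat u_k|^2$, where
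$$c_0=-c_4=\sqrt5\,(t/\varphi+\varphi),\qquad c_1=-c_3=\sqrt5\,(t-1),\qquad c_2=0.$$
In particular,
$$c_1-c_0=\sqrt5\,\varphi^{-2}(t-\varphi^4).\tag{9}$$
A vector $\hat u_0\mathbf 1+\hat u_1\mathbf z$ has entries of equal modulus only if $\hat u_0\hat u_1=0$. Up to a common phase, the maximizer of $F_t$ is therefore $\mathbf u=\mathbf 1$ for $t<\varphi^4$ and $\mathbf u=\mathbf z$ for $t>\varphi^4$. For $t=\varphi^4$, there are exactly these two.

Add a sixth bus with $|V_6|=s>0$ and $\lambda_6=1$, joined to the other buses by unit susceptances. Then
$$\sum_{l=1}^6\lambda_lP_l=F_t(\mathbf u)+\operatorname{Im}\{V_6\bar\sigma\},\qquad\sigma=\sum_{l=1}^5(1-\lambda_l)V_l.\tag{10}$$
By compactness, as $s\to0$ every maximizer of (10) has $\mathbf u$ close to $\mathbf 1$ or to $\mathbf z$, up to a phase and uniformly in $t$. For small $s$, only the first type occurs at $t=1$ and only the second at $t=\kappa$.

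At $\mathbf u=\mathbf 1$, we have $\sum_{l\le5}V_l=5$ and $\sigma=5-5\mathrm i$. The optimal choice $V_6=\mathrm is\sigma/|\sigma|$ then gives $P_6=5s/\sqrt2$. At $\mathbf u=\mathbf z$, we have $\sum_{l\le5}V_l=0$, so $P_6=0$ for every phase of $V_6$. Hence we can fix $s$ so small that maximizers of the first type have $P_6>3s$ and those of the second type have $P_6<s$.

For each type, the values of $t$ at which it occurs form a nonempty closed set. These two sets cover $[1,\kappa]$, so both types occur for some $t$. For this $t$, the points of $\mathcal P$ that maximize $\sum_l\lambda_lP_l$ include one with $P_6<s$ and one with $P_6>3s$, but none with $P_6=2s$. Thus $\mathcal P$ is not convex.

Finally, take $\tilde{\mathbf P}\in\mathcal P_c\setminus\mathcal P$, impose no power limits, and let $f_k(P)=(P-\tilde P_k)^2+MP$ with $M$ large. Since $\sum_kP_k=0$, the relaxation has value zero. OPF has a positive value because $\mathcal P$ is compact. □

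Absorbing the factors $|V_l||V_m|$ into the susceptances does not change the spread. The threshold for the spread is therefore sharp even if all voltage magnitudes equal 1.

**Remark 2.** Density cannot replace the bound on the spread. Take the complete graph on $n\ge5$ buses with unit susceptances and magnitudes, and delete the lines $(1,2)$, $(1,3)$ and $(3,4)$. The equation $P_1=n-3$ forces buses $4,\dots,n$ to share one angle, say zero. On this slice of $\mathcal P$, the vector $(P_2,P_4,P_5)$ is an invertible affine function of $(\sin\theta_2,\sin\theta_3,\sin(\theta_2-\theta_3))$. Setting the last coordinate to 1 leaves a circle. Hence $\mathcal P$ is not convex.

## IV. Penalized SDP Relaxation

### A. Low-rank solutions above the threshold

For a complete graph, the topological rank bounds of [1] and [8] grow linearly with $n$. The next bound depends only on the spread.

**Theorem 6.** *Consider a fully meshed network in which each block has a uniform R/X ratio and spread at most $\kappa$. If the network is lossy, assume that $P_k^{\min}=-\infty$ for every $k$. If (2)–(3) is feasible, then for every $\varepsilon\ge0$ it has a solution of rank at most $2\kappa$.*

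*Proof:* Modify a solution block by block as in the proof of Theorem 2, using Theorem 1(b). Each new submatrix is a Gram matrix of vectors in $\mathbb C^r$, where $r=\lfloor2\kappa\rfloor$. Unitary transformations, applied along the tree of blocks, make these vectors agree at the cut buses. Their Gram matrix is feasible, and its objective value is no larger. □

### B. Recovery of a stable operating point

The penalty in (2) is motivated in [1] by the guess that the right operating point has the lowest reactive loss. Below the threshold, this guess can be proved in a precise form.

Consider a lossless network with fixed voltage magnitudes. Let $\mathbf J(\mathbf V)$ be the Jacobian of the active injections with respect to the angles. It is the Laplacian with weights $b_{lm}\operatorname{Re}\{V_l\bar V_m\}$. Call $\mathbf V$ *stable* if $\mathbf J(\mathbf V)$ is positive definite on the zero-sum hyperplane $\mathcal H$. This is the usual linear stability condition for the Kuramoto and damped swing equations [16].

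**Theorem 7.** *Consider a lossless complete network with spread below $\varphi^4$ and fixed voltage magnitudes. For every $\tilde{\mathbf P}\in\mathcal P_c$, the SDP*
$$\min_{\mathbf W\succeq0}\ \sum_kQ_k(\mathbf W)\quad\text{s.t.}\quad\mathbf P(\mathbf W)=\tilde{\mathbf P},\quad W_{kk}=|V_k|^2\tag{11}$$
*has a unique solution, which is of the form $\mathbf V\mathbf V^*$. The following statements are equivalent:*

a) *$\tilde{\mathbf P}$ lies in the interior of $\mathcal P_c$ relative to $\mathcal H$.*

b) *The vector $\mathbf V$ obtained from (11) is stable.*

c) *Some stable voltage vector with the given magnitudes produces $\tilde{\mathbf P}$.*

*Proof:* By Theorem 3(b), all solutions have rank one. They form a convex set and share a diagonal, so there is only one. Clearly (b) implies (c), and (c) implies (a) by the inverse function theorem.

Assume (a). The optimal value of (11) is a finite convex function of $\tilde{\mathbf P}$, so it has a subgradient $-\mathbf p$ at this point. Thus $\mathbf V\mathbf V^*$ minimizes (7) with $\mathbf q=\mathbf 1$. Consequently, some $\mathbf A\succeq0$ of the form (6), with $\delta=0$ and $\zeta_k=1-\mathrm ip_k$, satisfies $\mathbf A\mathbf V=0$. By Theorem 1(a), $\mathbf A$ is positive definite on $\mathbf V^\perp$.

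Suppose that $\mathbf J(\mathbf V)\eta=0$ for a nonconstant real vector $\eta$. Define $A'_{lm}=\mathrm ib_{lm}(\eta_l-\eta_m)$ for $l\ne m$. Then
$$\operatorname{Im}\sum_{m\ne l}\bar V_lA'_{lm}V_m=(\mathbf J(\mathbf V)\eta)_l=0.$$
Hence real diagonal entries can be chosen so that $\mathbf A'\mathbf V=0$. Since $\mathbf A'$ is Hermitian and nonzero, there is a real $\tau$ for which $\mathbf A+\tau\mathbf A'$ is positive semidefinite and singular on $\mathbf V^\perp$. This matrix has the form (6) with prices $1-\mathrm i(p_k+\tau\eta_k)$, and its kernel has dimension at least two. This contradicts Theorem 1(a).

Therefore $\mathbf J(\mathbf V)$ is nonsingular on $\mathcal H$ throughout the interior of $\mathcal P_c$. The solution of (11) is continuous there, because it is unique, it lies in a compact set, and the optimal value is continuous. At $\tilde{\mathbf P}=0$, the solution has equal angles and is stable, so $0$ is an interior point. As the interior is connected, $\mathbf J(\mathbf V)$ remains positive definite on $\mathcal H$ throughout it. □

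Under these assumptions, the largest scaling of a given injection pattern that admits a stable state is, as a supremum, the value of one SDP. Equivalently, one SDP gives the exact critical coupling of the corresponding Kuramoto network.

## V. Conclusions

The exactness and convexity known for trees and triangles persist on complete graphs of any size and at any loading, provided the spread of the susceptances is bounded. For lossless networks without lower reactive limits, the best universal bound is exactly $\varphi^4$. Below it, the reactive-power penalty always gives rank one. With fixed magnitudes and no reactive limits, it also gives a stable state whenever one exists. Above it, the rank is at most twice the spread. The results apply to a mesh of any topology whose passive core satisfies (8). They do not cover lower reactive limits, individual limits on lines inside a meshed block, or constraints on an eliminated core. The constants in Theorems 4 and 6, and the dependence on $\delta$ in (5), are not claimed to be optimal.

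## Appendix

The proof of Theorem 1 uses three lemmas. Let $T_j$ be the Chebyshev polynomials, defined by $T_j(\cos\theta)=\cos j\theta$, and put $G(c)=2c(c-1)$.

**Lemma 2.** *There is a polynomial $h=\sum_{j=1}^9h_jT_j$, with $h_j\ge0$ for all $j\ge2$, such that $h\le\min\{G,\varphi^4G\}$ on $[-1,1]$.*

*Proof:* Define
$$H=\frac{\varphi^2}{5}(-6T_1+3T_2+2T_3+T_4),$$
$$S=\frac3{10}T_2+\frac14T_3+\frac1{16}T_4=\frac{c^4}2+c^3+\frac{c^2}{10}-\frac{3c}4-\frac{19}{80},$$
and let $h=H-(1-T_5)S$. The identity $2T_5T_j=T_{5+j}+T_{5-j}$ gives
$$h=H+\frac{T_1}{32}-\frac{7T_2}{40}-\frac{T_3}{10}-\frac{T_4}{16}+\frac{3T_7}{20}+\frac{T_8}8+\frac{T_9}{32}.$$
Since $\varphi^2/5>1/2$, the coefficients have the required signs.

Expanding with $\varphi^2=\varphi+1$ gives the identities
$$\begin{aligned}G-H&=\tfrac25(1-c)(2c+\varphi)^2(\varphi^2c+1),\\ \varphi^4G-H&=\tfrac25\varphi^2(1-c)(2c-\varphi^{-1})^2(c+\varphi^2),\\ 1-T_5&=(1-c)(2c+\varphi)^2(2c-\varphi^{-1})^2.\end{aligned}$$
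Therefore
$$G-h=\tfrac14(1-c)(2c+\varphi)^2R_-(c),\qquad\varphi^4G-h=\tfrac14(1-c)(2c-\varphi^{-1})^2R_+(c),$$
where
$$\begin{aligned}R_-(c)&=\tfrac85(\varphi^2c+1)+4(2c-\varphi^{-1})^2S(c),\\ R_+(c)&=\tfrac85\varphi^2(c+\varphi^2)+4(2c+\varphi)^2S(c).\end{aligned}$$
We have $G\ge0$ on $[-1,0]$ and $G\le0$ on $[0,1]$. It thus suffices to show that $R_-(-t)$ and $R_+(t)$ are positive for $t\in[0,1]$.

In each of the next two displays, the first line is obtained by rounding every coefficient down, and the equality is exact. First,
$$\begin{aligned}R_-(-t)&\ge8t^6-11.06t^5-7.53t^4+11.46t^3+3.76t^2-5.4t+1.23\\&=8(t^3-0.7t^2-0.72t+0.3)^2+1.5(1-t)(t-0.5)^2\\&\quad+0.14t^5+0.07t^4+0.096t^3+(0.135-0.069t-0.0272t^2).\end{aligned}$$
Every term is nonnegative and the last one is positive. Second,
$$\begin{aligned}R_+(t)&\ge8t^6+28t^5+32t^4+t^3-22.2t^2-9.9t+8.4\\&=(t-0.5)^2(8t^4+36t^3+66t^2+58t+19.3)-5.1(t-0.5)+1.025.\end{aligned}$$
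This is positive because $5.1^2<4\cdot19.3\cdot1.025$. □

**Lemma 3.** *Let $(z,u)$ be a finitely supported random pair with $|z|\le1$, $|u|=1$ and $\mathbb Ez=\mathbb Eu=0$. Let $(z',u')$ be an independent copy, and define*
$$g=\operatorname{Re}\{(1-z\bar z')(1-u\bar u')\}.$$
*For $1\le\kappa\le\varphi^4$,*
$$\mathbb E\min\{g,\kappa g\}\ge\frac{\varphi^4-\kappa}{\varphi^4-1}.\tag{12}$$

*Proof:* Let $\gamma$ be the right side of (12), and let $\chi(x)=\min\{x,\varphi^4x\}$. Then $\min\{g,\kappa g\}=\gamma g+(1-\gamma)\chi(g)$, and $\mathbb Eg=1+|\mathbb E\,zu|^2\ge1$. It is therefore enough to prove that $\mathbb E\chi(g)\ge0$.

Each value of $z$ is the midpoint of two points of the unit circle. Replace it by one of these two points at random, and do the same independently for $z'$. This preserves $\mathbb Ez$ and the conditional mean of $g$. Since $\chi$ is concave, it cannot increase $\mathbb E\chi(g)$. Hence we may assume that $|z|=1$.

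Write $z\bar z'=e^{\mathrm is}$ and $u\bar u'=e^{\mathrm it}$, and put $X=\cos\frac{s+t}2$ and $Y=\cos\frac{s-t}2$. Then
$$g=2X^2-2XY=\frac{1+Y}2G(X)+\frac{1-Y}2G(-X).$$
Concavity and Lemma 2 yield
$$\chi(g)\ge\frac{1+Y}2h(X)+\frac{1-Y}2h(-X)=\sum_{j\text{ even}}h_jT_j(X)+\sum_{j\text{ odd}}h_jT_j(X)Y.$$
We have $T_{2k}(X)=\cos k(s+t)$ and
$$2T_{2k+1}(X)Y=\cos((k+1)s+kt)+\cos(ks+(k+1)t).$$
By independence,
$$\mathbb E\,T_{2k}(X)=|\mathbb E\,z^ku^k|^2,\qquad2\,\mathbb E\,T_{2k+1}(X)Y=|\mathbb E\,z^{k+1}u^k|^2+|\mathbb E\,z^ku^{k+1}|^2.$$
These expectations are nonnegative, and the one for $j=1$ is zero. Since $h_j\ge0$ for $j\ge2$, the claim follows. □

For $\operatorname{Re}\omega>0$ and $\operatorname{Re}\zeta\ge0$, define
$$d(\zeta)=\frac{\zeta+\bar\omega}{\sqrt{2\operatorname{Re}\omega}}\neq0,\qquad z(\zeta)=\frac{\zeta-\omega}{\zeta+\bar\omega}.$$
Then $|z(\zeta)|\le1$, and direct expansion gives
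$$\zeta+\bar\zeta'=d(\zeta)\overline{d(\zeta')}\,\big(1-z(\zeta)\overline{z(\zeta')}\big).\tag{13}$$
Write $d_l=d(\zeta_l)$ and $z_l=z(\zeta_l)$. Both depend on $\omega$. Call a nonzero weight vector $\alpha\ge0$ *proper* if the prices indexed by its support are proper.

**Lemma 4.** *Let $\alpha$ be proper and let $p\in\{1,2\}$. The function $\Phi(\omega)=\sum_l\alpha_l|d_l|^p$ has a minimizer in the open right half-plane, at which*
$$\sum_l\alpha_l|d_l|^pz_l=0.\tag{14}$$
*For $p=1$, the minimizer is unique and depends continuously on $\alpha$.*

*Proof:* For $M>0$, the set $\{\omega:|\zeta_l+\bar\omega|^2\le M\operatorname{Re}\omega\}$ is a closed disc or is empty. It can meet the imaginary axis only at $\zeta_l$. Since $\alpha$ is proper, each sublevel set of $\Phi$ lies in a compact subset of the open half-plane, locally uniformly in $\alpha$. Hence a minimizer exists. Equation (14) follows from
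$$\frac{\partial}{\partial\bar\omega}\ln|d_l|^2=-\frac{z_l}{2\operatorname{Re}\omega}.$$

Let $p=1$, let $\omega$ be a minimizer, and let $\omega'\ne\omega$ lie in the open half-plane. Put $c=z(\omega')\neq0$. Applying (13) to the pairs $(\zeta_l,\omega')$ and $(\omega',\omega')$, and then using (14), we obtain
$$\Phi(\omega')=\frac{\sum_l\alpha_l|d_l|\,|1-z_l\bar c|}{\sqrt{1-|c|^2}}\ge\frac{\Phi(\omega)}{\sqrt{1-|c|^2}}>\Phi(\omega).$$
This proves uniqueness. Continuity follows from uniqueness and the locally uniform compactness. □

*Proof of Theorem 1:* After a congruence by the diagonal matrix with entries $1/a_k$, we may assume that $1\le b_{lm}\le\kappa$. Put $b_{ll}=1$ and $e_{ll}=0$. In both parts, $\delta<1/2$.

Every $A_{ll}$ is positive. Otherwise row $l$ of $\mathbf A$ vanishes, so $\zeta_l+\bar\zeta_m=0$ for all $m\ne l$. All prices would then equal one point of the imaginary axis.

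*Part (a).* Suppose that $\ker\mathbf A$ contains a two-dimensional complex subspace, and let $\Sigma\cong S^3$ be its unit sphere. For each $\mathbf x\in\Sigma$, the weights $|x_l|$ are proper. If they were not, the submatrix of $\mathbf A$ on their support would be diagonal, giving $\mathbf x^*\mathbf A\mathbf x>0$.

Let $\omega(\mathbf x)$ be the minimizer from Lemma 4 for these weights and $p=1$. The map
$$\mathbf x\mapsto\sum_l\bar x_ld_l,\qquad\text{with }d_l\text{ evaluated at }\omega(\mathbf x),$$
is a continuous odd map from $\Sigma$ to $\mathbb C$. By the Borsuk–Ulam theorem, it vanishes at some $\mathbf x$.

Fix this $\mathbf x$ and this $\omega$. Write $\bar x_ld_l=w_lu_l$ with $w_l\ge0$ and $|u_l|=1$, and scale $\mathbf x$ so that $\sum_lw_l=1$. Then
$$\sum_lw_lz_l=0,\qquad\sum_lw_lu_l=0.\tag{15}$$
Define $\mathbf y$ by $\bar y_ld_l=w_l$. Since $|y_l|=|x_l|$, the diagonal of $\mathbf A$ cancels in $\mathbf x^*\mathbf A\mathbf x-\mathbf y^*\mathbf A\mathbf y$. By (6) and (13),
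$$0\ge\mathbf x^*\mathbf A\mathbf x-\mathbf y^*\mathbf A\mathbf y=\sum_{l,m}w_lw_mb_{lm}\operatorname{Re}\{(1+e_{lm})(1-z_l\bar z_m)(1-u_l\bar u_m)\},\tag{16}$$
where the terms with $l=m$ are zero.

Regard $l$ and $m$ as independent random indices with distribution $w$. Every $b\in[1,\kappa]$ and every real $g$ satisfy $bg\ge\min\{g,\kappa g\}$. By (15) and Lemma 3, the part of (16) that does not involve $e_{lm}$ is at least $(\varphi^4-\kappa)/(\varphi^4-1)$. Next,
$$|1-\eta|^2\le2\operatorname{Re}\{1-\eta\}\qquad\text{whenever }|\eta|\le1.\tag{17}$$
Together with (15), this shows that $|1-z_l\bar z_m|^2$ and $|1-u_l\bar u_m|^2$ both have mean at most 2. By the Cauchy–Schwarz inequality, the part of (16) involving $e_{lm}$ has absolute value at most $2\delta\kappa$. Condition (5) now makes the right side of (16) positive, which is a contradiction.

*Part (b).* Write $\mathbf A=\mathbf D-\mathbf C$, where $C_{lm}=b_{lm}(\zeta_l+\bar\zeta_m)$ for all $l$ and $m$. The matrix $\mathbf D$ is diagonal, with entries $D_l=A_{ll}+2\operatorname{Re}\zeta_l>0$. The eigenvalues of $\mathbf D^{-1/2}\mathbf C\mathbf D^{-1/2}$ are at most 1, and 1 has multiplicity $r=\dim\ker\mathbf A$.

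Apply Lemma 4 with $p=2$ and $\alpha_l=1/D_l$, and put $w_l=|d_l|^2/D_l$. Then $\sum_lw_lz_l=0$. By (13), the above matrix is unitarily similar to the matrix $\mathbf M$ with entries
$$M_{lm}=\sqrt{w_lw_m}\;b_{lm}(1-z_l\bar z_m).$$
Define
$$\tau=\sum_lw_l,\qquad R=\sum_{l,m}w_lw_mb_{lm}\operatorname{Re}\{1-z_l\bar z_m\}.$$
Testing $\mathbf M$ on the vector $(\sqrt{w_l})_l$ gives $R\le\tau$. Since $b_{lm}\ge1$ and $\operatorname{Re}\{1-z_l\bar z_m\}\ge0$, we also have $R\ge\tau^2$. Hence $R\le\tau\le1$. Finally, (17) gives
$$r\le\sum_{l,m}|M_{lm}|^2\le2\kappa R\le2\kappa.$$
□
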